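# Exact Direction Updates in the Bilinear Decomposition of Total Scaled-Gradient Variation: NP-Hard on the Cone, Convex on the Hemisphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Wu, Chang and Liu minimize a penalized bilinear form of the total scaled-gradient variation (TSGV) denoising model by alternating over an image, a magnitude, and a direction field that lies on a cone or a hemisphere. They replace the direction subproblem by one majorization–minimization (MM) step. We determine how far this step can be improved, for periodic $N\times N$ images and arbitrary fixed positive rational parameters.

For the cone, the first direction subproblem after the standard initialization is NP-hard to approximate within a factor $1+N^{-\nu}$, for every $\nu>0$. Here the additive smoothing constant is removed from the energy. Hardness persists for images within any inverse-polynomial distance of a constant, while every fixed factor above one is attainable in polynomial time. For the hemisphere, the subproblem is convex, and repeated MM steps solve it at a linear rate independent of $N$ and the data. Finally, if the image gradient has small $\ell^2$ norm, the cone algorithm with single MM steps converges linearly to the global minimizer of the whole penalized energy. Thus one exact block update is NP-hard on images for which the full problem is easy.

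**Key words.** bilinear decomposition, cone constraint, total scaled-gradient variation, NP-hardness, majorization–minimization

**AMS subject classifications.** 65K10, 68Q17, 68U10, 90C26

## 1. Introduction

High-order regularizers describe image geometry well, but their minimization usually requires a splitting into simpler problems. We study the TSGV denoising model

$$
\min_u\int_\Omega\|\nabla(\psi(|\nabla u|)\nabla u)\|_{\rm F}+\frac\lambda2\int_\Omega(u-f)^2,\qquad \psi(s)=(\beta^j+s^j)^{-1/j}.
$$

Su, Wu, Chang and Liu [1] write $(\nabla u,\beta)=qn$, where $n$ lies on a cone for $j=1$ and on a hemisphere for $j=2$. They penalize this relation and update $u$, $n$ and $q$ in turn. The $u$- and $q$-subproblems are solved exactly. The constraint on $n$ is nonconvex, so the $n$-subproblem receives a single MM step. The resulting algorithm, MMAMM, converges to a critical point. The bilinear methods for Euler's elastica [2] and Gauss-map variation [3] also treat their direction fields inexactly.

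These works leave open whether the inexact step is necessary. The closest lower bound known to us is due to Cremers and Strekalovskiy [4], who proved NP-hardness for discretized regularizers of circle-valued images in a framework with general data terms. Condat [5] gave a semidefinite relaxation of circle-valued smoothing that is often, but not always, tight. Neither result decides the present question. Both of our surfaces are graphs over a disc, the data must be the gradient of one image, and that image also fixes all the weights.

We show that the two constraints behave in opposite ways, and that the apex of the cone makes the subproblem hard. For fixed parameters and periodic images, our contributions are the following.

- For the cone, the first $n$-subproblem is NP-hard to approximate within $1+N^{-\nu}$, even for nearly constant images with $O(\log N)$-bit gray values (Theorem 4.3). The ratio refers to the energy without its additive constant.
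- The same subproblem has a polynomial-time approximation scheme for all rational images (Theorem 4.4). Hence $N^{-\nu}$ cannot be replaced by a constant unless P = NP.
- For the hemisphere, every $n$-subproblem is convex in the horizontal part of $n$, and repeated MM steps converge at an explicit linear rate (Theorem 5.1).
- For the cone and small $\|\nabla f\|_{\ell^2}$, MMAMM converges linearly to the global minimizer of the penalized energy (Theorem 5.2). This covers the hard instances.

Several tools are borrowed. The reduction ends in a planar Ising model with fields, in the tradition of Barahona [6]. Emmerich [7] recently used geometric two-state gadgets with compensated fields for a different energy. Our two-state element is the spin-flop configuration familiar from magnetism. The approximation scheme uses Baker's shifting method [8]. The good behavior of hemisphere-valued problems is classical for harmonic maps [9], and Theorem 5.2 follows the descent and relative-error pattern of [10].

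Section 2 states the discrete problem. Section 3 analyzes the cone near flat images. Section 4 proves the complexity results, Section 5 proves the convergence results, and Section 6 concludes.

## 2. The bilinear decomposition and its direction subproblem

Pixels are points $z=(x,y)$ of $(\mathbb Z/N\mathbb Z)^2$, and $\nabla_zu=(u_{z+e_1}-u_z,\ u_{z+e_2}-u_z)$. We write $\|\cdot\|$ for the $\ell^2$ norm, so $\|\nabla u\|^2\le8\|u\|^2$. Fix positive rationals $\alpha,\beta,\epsilon,\lambda$ and $\mu>8/\sqrt\epsilon$. The constants $c,C>0$ never depend on $N$ or on the image.

A direction field has the form $n_z=(m_z,n_{3,z})$ with $|m_z|\le1$, where

$$
n_3=1-|m|\quad\text{(cone)},\qquad n_3=\sqrt{1-|m|^2}\quad\text{(hemisphere)}.
$$

Up to the constant $N^2\sqrt\epsilon$, the penalized energy of [1] is

$$
E(u,n,q)=\phi(m)+\frac\lambda2\|u-f\|^2+\frac\alpha2\sum_z|q_zn_z-(\nabla_zu,\beta)|^2,\qquad q_z\ge\beta,
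$$

where

$$
\phi(m)=\sum_z\Big(\sqrt{|\nabla_zm|^2+\epsilon}-\sqrt\epsilon\Big).
$$

The function $\phi$ is convex, and its gradient $\phi'$ is $8/\sqrt\epsilon$-Lipschitz.

One iteration of MMAMM minimizes $E$ over $u$, then a surrogate $Q(n\mid n^k)$ over $n$, and then $E$ over $q$. The surrogate is $E(u^{k+1},n,q^k)$ with $\phi(m)$ replaced by

$$
\phi(m^k)+\langle\phi'(m^k),m-m^k\rangle+\tfrac\mu2\|n-n^k\|^2.
$$

It therefore satisfies

$$
\tfrac12(\mu-8/\sqrt\epsilon)\|n-n^k\|^2\le Q(n\mid n^k)-E(u^{k+1},n,q^k)\le\tfrac\mu2\|n-n^k\|^2. \tag{2.1}
$$

The standard initialization is

$$
u^0=f,\qquad q_z^0=1/\psi(|\nabla_zf|),\qquad n_z^0=(\nabla_zf,\beta)/q_z^0.
$$

It makes the penalty vanish, so $u^1=f$. For the cone, write $n(m)=(m,1-|m|)$. The first exact direction update would then minimize

$$
\mathcal N_f(m)=\phi(m)+\frac\alpha2\sum_z(\beta+|\nabla_zf|)^2\,|n(m_z)-n_z^0|^2\quad\text{over }|m_z|\le1. \tag{2.2}
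$$

## 3. Asymptotic analysis of the cone constraint near flat images

In this section we show that, on suitable images, (2.2) reduces to a system of interacting unit vectors subject to arbitrary prescribed fields.

### 3.1. The low-contrast limit

Put $\gamma=1/(\alpha\beta^2\sqrt\epsilon)$ and $L=2I+\gamma\nabla^\top\nabla$, acting componentwise on vector fields. For a vector field $b$, define

$$
\begin{aligned}
\mathcal H_b(m)&=\frac\gamma2\|\nabla m\|^2+\frac12\|m-b\|^2+\frac12\sum_z(|m_z|-|b_z|)^2\\
&=\|b\|^2+\frac12\langle m,Lm\rangle-\langle b,m\rangle-\sum_z|b_z||m_z|.
\end{aligned}
$$

The last term is concave and comes from the apex. Since $\mathcal H_{\delta b}(\delta m)=\delta^2\mathcal H_b(m)$ for $\delta>0$, it does not fade as the contrast decreases.

**Lemma 3.1.** *Let $b=\nabla f/\beta$ satisfy $\|b\|\le1/3$, and let $0\le\eta\le1$. If $\mathcal N_f(m)\le(1+\eta)\min\mathcal N_f$, then*

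$$
\mathcal H_b(m)\le\min\mathcal H_b+C(\eta+\|b\|)\|b\|^2.
$$

*Proof.* With $\tilde m_z=(1+|b_z|)m_z$, we have

$$
\frac{\mathcal N_f(m)}{\alpha\beta^2}=\frac{\phi(m)}{\alpha\beta^2}+\frac12\|\tilde m-b\|^2+\frac12\sum_z(|\tilde m_z|-|b_z|)^2.
$$

Both this function and $\mathcal H_b$ equal $\|b\|^2$ at zero. Hence the given field, and the minimizers of both functions, lie in the ball $\|m\|\le3\|b\|$. This ball is feasible. On it, $\|\tilde m-m\|\le3\|b\|^2$ and $\phi(m)=\|\nabla m\|^2/(2\sqrt\epsilon)+O(\|b\|^4)$. The two functions therefore differ by $O(\|b\|^3)$ there, which gives the claim. ∎

### 3.2. A striped background

Let $G=L^{-1}$. Its kernel is the periodization of the Green function $g>0$ of $L$ on $\mathbb Z^2$, and its row sums equal $1/2$. Define $\kappa,\theta>0$ by

$$
\cosh\kappa=1+1/\gamma,\qquad \cosh\theta=1+1/(2\gamma).
$$

Then $\theta<\kappa<2\theta$, so $\vartheta:=2\theta/\kappa-1$ lies in $(0,1)$.

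**Lemma 3.2.** *We have $g(x,1)<g(x,0)$ for all $x$. For $x\ge1$,*

$$
g(x,0)\ge cx^{-1/2}e^{-\kappa x}.
$$

*For all $(x,y)$,*

$$
g(x,y)\le Ce^{-\kappa\max(|x|,|y|)},\qquad g(x,y)\le Ce^{-\theta(|x|+|y|)}.
$$

*Proof.* Fourier transformation gives

$$
g(x,y)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{-\kappa(\xi)|x|}}{2\gamma\sinh\kappa(\xi)}\cos(\xi y)\,d\xi,\qquad\cosh\kappa(\xi)=2+\frac1\gamma-\cos\xi.
$$

The first three assertions follow from $\kappa\le\kappa(\xi)\le\kappa+C\xi^2$ and the symmetry between $x$ and $y$. For the lower bound, integrate only over $|\xi|\le x^{-1/2}$.

For the last assertion, note that $L$ annihilates $e^{-\theta(\pm x\pm y)}$. The maximum principle on $\mathbb Z^2\setminus\{0\}$ gives $g\le g(0)e^{-\theta(\pm x\pm y)}$. ∎

Let $d$ be a large even integer, let $N\ge4d$ be a multiple of $2d$, and put

$$
\tau=e^{-\kappa d}.
$$

We call the columns $x\equiv0\pmod d$ *axes*. The set $W$ of *walls* consists of the columns $x\equiv d/2\pmod d$. Let $Z$ be the set of pixels within horizontal distance 5 of an axis.

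Set $s=\pm1$ on the columns $x\equiv\pm d/2\pmod{2d}$, and $s=0$ elsewhere. There is a binary striped image $f_0$ with $\nabla f_0=se_1$.

The functions $\omega=2Gs$ and $G1_W$ depend only on $x$. The first changes sign under $x\mapsto x+d$, and the second is $d$-periodic. Substitution shows that, for $|x|\le d/2$,

$$
\omega(x)=\frac{\sinh\kappa x}{\gamma\sinh\kappa\,\cosh(\kappa d/2)},\qquad G1_W(x)=\frac{\cosh\kappa x}{2\gamma\sinh\kappa\,\sinh(\kappa d/2)}. \tag{3.1}
$$

Thus $\omega$ vanishes on the axes, changes sign across them, and satisfies $|\omega|\ge c\tau^{1/2}$ elsewhere.

Put $V=1/\omega(d/2)=\gamma\sinh\kappa\coth(\kappa d/2)$, and let $\Pi$ denote multiplication by $1_W$. From now on, constants are also independent of $d$, and distances are $\ell^1$ distances on the torus.

**Lemma 3.3.** *For large $d$, we have $L-V\Pi\succeq\frac45I$. The matrix $R=(L-V\Pi)^{-1}-G$ has nonnegative entries, and there is a constant $\theta'>0$ such that*

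$$
\sum_{z'}R(z,z')e^{\theta'\operatorname{dist}(z,z')}\le C\quad\text{for all }z,\qquad\sum_{z'\in Z}R(z,z')\le C\tau\quad\text{for }z\in Z.
$$

*Proof.* By (3.1), the symmetric nonnegative matrix $T=V\Pi G\Pi$ has row sums at most $\frac12\coth^2(\kappa d/2)\le\frac35$. Since $G^{1/2}V\Pi G^{1/2}$ has the same norm as $T$, we get $L-V\Pi\succeq\frac25L\succeq\frac45I$. Moreover,

$$
R=\sum_{k\ge0}VG\Pi T^k\Pi G,
$$

so its entries are nonnegative.

The maximal row sum with weight $e^{\theta'\operatorname{dist}}$ is a submultiplicative norm. For small $\theta'$, the norm of $G$ is bounded, and that of $T$ is at most

$$
\tfrac35+V\sum_zg(z)\big(e^{\theta'|z|_1}-1\big)\le\tfrac34.
$$

This proves the first estimate.

The set $Z$ is a union of eleven translates of $W$. By (3.1), $G1_Z\le C\tau^{1/2}$ on $W$ and $G1_W\le C\tau^{1/2}$ on $Z$. Applying the series to $1_Z$ proves the second estimate. ∎

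We let $\Gamma=\operatorname{diag}(G,\,G+R)$ act on the two components of a vector field.

### 3.3. Unit vectors in prescribed fields

Let $S$ be a set of pixels on the axes with mutual distances at least $r$, where $r\ge20$. For amplitudes $a_{z,k}\ge0$, define

$$
f_1=\sum_{z\in S}\big(1_{z+e_1}+a_{z,1}1_{z+3e_1}-a_{z,2}1_{z+5e_1}+a_{z,3}1_{z-e_1}-a_{z,4}1_{z-3e_1}\big).
$$

The gradient of a one-pixel image $1_\zeta$ equals $-(1,1)$ at $\zeta$, $(1,0)$ at $\zeta-e_1$, and $(0,1)$ at $\zeta-e_2$. It vanishes elsewhere. Hence the gradients of the terms of $f_1$ have disjoint supports in $Z$. On the axes, $|\nabla f_1|$ is exactly the indicator of $S$. Put

$$
Y=\nabla f_1+|\nabla f_1|\operatorname{sgn}(\omega)\,e_1,\qquad F=(\Gamma Y)|_S,
$$

with $\operatorname{sgn}0=0$. The field $F$ is affine in $a\ge0$.

**Lemma 3.4.** *There is a constant $r$ such that, for large $d$, every $F^*:S\to\mathbb R^2$ with $\|F^*\|_\infty\le1$ equals $F$ for some amplitudes $0\le a\le C$.*

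*Proof.* Consider the term $\pm1_{z+ke_1}$, where $k\in\{3,5,-1,-3\}$. Compute its contribution to $F_z$ with $g$ in place of both kernels in $\Gamma$.

Since $|p_1|\le|p|$ for every $p\in\mathbb R^2$, the first component has the sign of $\omega$ on that side of the axis. It is nonzero because of the pixel $z+ke_1-e_2$. The second component is $\pm(g(k,1)-g(k,0))$, which has sign $\mp$ by Lemma 3.2.

The four contributions therefore lie in four different open quadrants. They depend only on $\gamma$ and on the parity of the axis. Consequently, every $v\in\mathbb R^2$ is a nonnegative combination of them with coefficients at most $C|v|$.

The omitted contributions come from other points of $S$, from periodization, and from $R$. Their total is at most

$$
C\Big(\tau+\sum_{|\zeta|_1\ge r-7}g(\zeta)\Big)\|a\|_\infty,
$$

with $C$ independent of $r$. Choose $r$, and then $d$, so large that correcting a residual separately at every $z\in S$ leaves a residual at most half as large in $\|\cdot\|_\infty$. Start from $a=0$, where the residual is bounded, and sum the successive nonnegative corrections. ∎

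We fix this $r$. A *spin field* $w$ assigns a unit vector to each point of $S$ and is zero elsewhere. Define

$$
\Psi_F(w)=\langle w,\Gamma w\rangle+2\langle F,w\rangle.
$$

**Lemma 3.5.** *Let $d$ be large, $0\le a\le C$, $M\in[\tau^{-3},2\tau^{-3}]$ and $b=\nabla(Mf_0+f_1)$. Suppose that $\mathcal H_b(m)\le\min\mathcal H_b+\Delta$. Then any spin field with $w_z\cdot m_z=|m_z|$ on $S$ satisfies*

$$
\Psi_F(w)\ge\max\Psi_F-2\Delta-CN^2\tau^{5/2}.
$$

*Proof.* Let $\mathcal H(m;w)$ be $\mathcal H_b(m)$ with the terms $-|b_z||m_z|=-|m_z|$, $z\in S$, replaced by $-w_z\cdot m_z$. Then $\mathcal H_b(m)=\min_w\mathcal H(m;w)$. It suffices to prove that

$$
\min_m\mathcal H(m;w)=\text{const}-\tfrac12\Psi_F(w)+O(N^2\tau^{5/2}), \tag{3.2}
$$

with a constant independent of $w$.

Put $\xi=\Gamma(Y+w)$ and $m^*=M\omega e_1+\xi$. Lemma 3.3 gives $\|\xi\|_\infty\le C$. On the walls, Taylor expansion gives

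$$
M|m^*|=M^2|\omega|+Ms\xi_1+\tfrac V2\xi_2^2+O(M^{-1}),\qquad \frac{Mm^*}{|m^*|}=Mse_1+V\xi_2e_2+O(M^{-1}).
$$

At any pixel off the axes, $M|\omega|\ge c\tau^{-5/2}$, and so

$$
|m^*|=M|\omega|+\operatorname{sgn}(\omega)\xi_1+O(\tau^{5/2}),\qquad \frac{m^*}{|m^*|}=\operatorname{sgn}(\omega)e_1+O(\tau^{5/2}).
$$

Insert these expansions, and use $L\omega=2s$ and $\omega|_S=0$. The terms $M\langle s,\xi_1\rangle$ cancel, leaving

$$
\mathcal H(m^*;w)=\text{const}+\tfrac12\langle\xi,\Gamma^{-1}\xi\rangle-\langle Y+w,\xi\rangle+O(N^2\tau^{5/2}).
$$

By the definition of $\xi$, this is the right side of (3.2). The same expansions show that the gradient $\Xi$ of $\mathcal H(\cdot\,;w)$ at $m^*$ is $\Gamma^{-1}\xi-Y-w+O(\tau^{5/2})$ at every pixel. Hence $\|\Xi\|\le CN\tau^{5/2}$.

For $p\ne0$ and every $v\in\mathbb R^2$,

$$
|p+v|\le|p|+\frac{p\cdot v}{|p|}+\frac{|v|^2}{2|p|}.
$$

Apply this with $p=m_z^*$ wherever $b_z\neq0$ and $z\notin S$. For every vector field $v$ we obtain

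$$
\mathcal H(m^*+v;w)-\mathcal H(m^*;w)\ge\langle\Xi,v\rangle+\tfrac12\langle v,(L-V\Pi)v\rangle-C\tau^{5/2}\|v\|^2.
$$

By Lemma 3.3, the right side is at least $\langle\Xi,v\rangle+\frac14\|v\|^2\ge-\|\Xi\|^2$. This proves (3.2). ∎

## 4. Complexity of the direction subproblem under the cone constraint

The kernels in $\Gamma$ are positive, so the spins tend to align. We now use the prescribed fields to create binary variables with couplings of both signs.

### 4.1. Two-state pairs

Let $\mathcal A$ be a set of *nodes* in the sublattice of spacing $d$, and put $S=\{i,\ i+re_2:i\in\mathcal A\}$. Write $w_i^-=w_i$ and $w_i^+=w_{i+re_2}$. Give each node a unit vector $t_i$ and a number $h_i$ with $|h_i|\le C\tau$.

For $\sigma\in\{\pm1\}^{\mathcal A}$, define

$$
\bar w_i^\pm=\pm\tfrac35t_i^\perp,\qquad (w^\sigma)_i^\pm=\bar w_i^\pm+\tfrac45\sigma_it_i.
$$

Each $w^\sigma$ is a spin field. Put $g_r=G(0,re_2)$, so that $g(0,r)\le g_r\le\frac12$.

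Let $B$ be the restriction of $\Gamma$ to $S$, minus the entries of $\operatorname{diag}(G,G)$ whose two indices belong to the same node. Lemmas 3.2 and 3.3 show that the symmetric nonnegative matrix $B$ has row sums at most $C\tau$.

Choose $F^*$ so that, on spin fields,

$$
\Psi_{F^*}(w)=\text{const}-g_r\sum_i\big|w_i^+-w_i^--\tfrac65t_i^\perp\big|^2+\langle w-\bar w,B(w-\bar w)\rangle+\tfrac54\sum_ih_i\,t_i\cdot w_i^-. \tag{4.1}
$$

This is possible because the quadratic parts of the two sides agree up to a constant. Comparing the linear parts gives $\|F^*\|_\infty\le\frac65g_r+C\tau\le1$.

**Lemma 4.1.** *For a spin field $w$, let $\sigma_i$ be the sign of $t_i\cdot(w_i^++w_i^-)$, with ties broken arbitrarily. Then*

$$
\Psi_{F^*}(w)\le\Psi_{F^*}(w^\sigma)+C|\mathcal A|\tau^2.
$$

*Moreover, for every $\sigma$,*

$$
\Psi_{F^*}(w^\sigma)=\mathrm{const}+\sum_{\{i,i'\}}J_{ii'}\sigma_i\sigma_{i'}+\sum_ih_i\sigma_i,\qquad J_{ii'}=\tfrac{32}{25}\sum_{z,z'}t_i^\top\Gamma(z,z')t_{i'},
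$$

*where $i\ne i'$, and $z$ and $z'$ run over the two pixels of $i$ and of $i'$.*

*Proof.* Fix a node, and put $D=w^+-w^--\frac65t^\perp$ and $o=(w^++w^-)/2$. Since $w^\pm$ are unit vectors,

$$
o\cdot(\tfrac65t^\perp+D)=0,\qquad |o|^2=1-\tfrac14|\tfrac65t^\perp+D|^2.
$$

As $|D|\le4$, these identities give $o\cdot t^\perp=O(|D|)$ and $(o\cdot t)^2=\frac{16}{25}+O(|D|)$. Hence $|w^\pm-(w^\sigma)^\pm|\le C|D|$.

It follows from (4.1) that

$$
\Psi_{F^*}(w)-\Psi_{F^*}(w^\sigma)\le-c\|w-w^\sigma\|^2+C\tau|\mathcal A|^{1/2}\|w-w^\sigma\|\le C|\mathcal A|\tau^2.
$$

The second assertion follows by substituting $w^\sigma$ into (4.1). ∎

### 4.2. Encoding a planar graph

Finding a maximum independent set in a planar graph of maximum degree three is NP-hard [11]. Such a graph $\mathcal G$ has a polynomial-time computable drawing in a grid of polynomial size, with edges drawn as internally disjoint grid paths [12].

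Fix an integer $K\ge\max(2,4\kappa/\theta')$ and enlarge the drawing by the factor $4K$. Its lattice points now induce a subdivision of $\mathcal G$ in $\mathbb Z^2$. We call the edges of this subdivision *links*. On each path, mark two consecutive points in the middle of its first enlarged grid segment. Marked points on different paths are at distance at least $K$.

Place the drawing in a square of even side $\ell$, polynomial in $|\mathcal G|$, at distance at least $K$ from the boundary. Repeat this square $P\times P$ times and multiply all coordinates by $d$. This defines $\mathcal A$, with

$$
N=P\ell d,\qquad|\mathcal A|\le P^2\ell^2.
$$

Give the two marked nodes of each path the vectors $(\frac35,\frac45)$ and $(\frac35,-\frac45)$. Set $t_i=e_1$ at all other nodes. Put

$$
J_0=\tfrac14G(0,de_1)\ge c\tau d^{-1/2}.
$$

**Lemma 4.2.** *On a link joining two marked nodes, $J_{ii'}\le-J_0$. On every other link, $J_{ii'}\ge J_0$. In addition, $|J_{ii'}|\le C\tau$, and for every node $i$,*

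$$
\sum_{i'\ne i\text{ not linked to }i}|J_{ii'}|\le C\tau^{1+\vartheta}.
$$

*Proof.* If at least one node is unmarked, then $t_i^\top\Gamma t_{i'}$ is $G$ or $\frac35G$. For the marked pair of one path,

$$
t_i^\top\Gamma t_{i'}=\tfrac9{25}G-\tfrac{16}{25}(G+R)\le-\tfrac7{25}G.
$$

For linked nodes, one of the four values $G(z,z')$ equals $G(0,de_1)$. This proves the first two assertions. The bound $C\tau$ follows from the row sums of $B$.

Unlinked nodes differ by $d(k,l)$ with $|k|+|l|\ge2$, for every periodic representative. By Lemma 3.2, their total contribution through $G$ is at most $Ce^{-2\theta d}=C\tau^{1+\vartheta}$. The kernel $R$ enters only when both nodes are marked. Their pixels are then at distance at least $Kd/2$, so Lemma 3.3 bounds this contribution by $Ce^{-\theta'Kd/2}\le C\tau^2$. ∎

**Theorem 4.3.** *Fix positive rationals $\alpha,\beta,\epsilon$, and fix $\nu,A>0$. Unless P = NP, no polynomial-time algorithm returns, for every $N\times N$ image $f$, a feasible rational field $m$ with*

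$$
\mathcal N_f(m)\le(1+N^{-\nu})\min\mathcal N_f.
$$

*This remains true if the gray values are required to be dyadic numbers with $O(\log N)$ bits and to satisfy $\|f-\frac12\|\le N^{-A}$.*

*Proof.* We use such an algorithm to find a maximum independent set of $\mathcal G$.

*Step 1: the binary energy.* Set $h_i=J_0/2$ at nodes that represent vertices of $\mathcal G$. At a marked node with partner $i'$, set $h_i=-|J_{ii'}|$. Set $h_i=0$ elsewhere. Write $X_i=(1+\sigma_i)/2$. Lemmas 4.1 and 4.2 give

$$
\Psi_{F^*}(w^\sigma)=\text{const}+U(\sigma)+O(P^2\ell^2\tau^{1+\vartheta}), \tag{4.2}
$$

where

$$
U(\sigma)=J_0\sum_{\text{vertices}}X_i-2\sum_{\text{positive links}}J_{ii'}1_{X_i\ne X_{i'}}-4\sum_{\text{negative links}}|J_{ii'}|X_iX_{i'}.
$$

Let $\iota$ be the independence number of $\mathcal G$. In one copy, let $I$ be the set of vertices with $X_i=1$, and let $e(I)$ count the edges inside $I$. The path of each such edge pays a penalty of at least $J_0$. The copy therefore contributes at most $J_0(|I|-e(I))\le J_0\iota$.

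Equality is attained by taking a maximum independent set and extending the value of each endpoint along its path up to the negative link. Hence $\max U=P^2J_0\iota$.

If $U(\sigma)>\max U-P^2J_0$, then some copy has $|I|-e(I)=\iota$. Deleting one endpoint of each edge inside $I$ yields a maximum independent set. It thus suffices to find such a $\sigma$.

*Step 2: the image.* Take an even $d$ of size $C_1\log\ell$, where the constant $C_1$ is chosen in Step 3. Take integers $M\in[\tau^{-3},2\tau^{-3}]$ and $P\in[\tau^{-9/\nu},2\tau^{-9/\nu}]$. Then $\tau^{-1}$, $M$, $P$ and $N$ are polynomial in $\ell$.

By Lemma 3.4, the linear system $F=F^*$ has a solution with $0\le a\le C$. Its coefficients come from the inverses of the well-conditioned matrices $L$ and $L-V\Pi$. They can be computed to any inverse-polynomial accuracy in polynomial time. Linear programming and rounding therefore give bounded nonnegative dyadic amplitudes, with $O(d)$ bits, such that $\|F-F^*\|_\infty\le\tau^2$.

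Put $b=\nabla(Mf_0+f_1)$, so that $\|b\|^2\le CN^2\tau^{-6}$, and define

$$
f=\tfrac12+\beta\delta(Mf_0+f_1).
$$

Choose $\beta\delta$ to be an inverse-polynomial power of two with $\delta\|b\|\le\tau^9$ and $\|f-\frac12\|\le N^{-A}$. The gray values have $O(\log N)$ bits.

*Step 3: decoding.* Let $m$ be the output of the algorithm. Since $N^{-\nu}\le\tau^9$, Lemma 3.1 and homogeneity give

$$
\mathcal H_b(m/\delta)\le\min\mathcal H_b+CN^2\tau^3.
$$

Put $w_z=m_z/|m_z|$ on $S$, using $e_1$ where $m_z=0$. Define $\sigma$ as in Lemma 4.1. This takes polynomial time, since each sign involves only two square roots of rationals.

Lemma 3.5, the bound $\|F-F^*\|_\infty\le\tau^2$, Lemma 4.1 and (4.2) together yield

$$
\max U-U(\sigma)\le C\big(N^2\tau^{5/2}+P^2\ell^2\tau^{1+\vartheta}\big)\le CP^2\ell^2\tau^{1+\vartheta}.
$$

The last inequality uses $N=P\ell d$ and $d^2\tau^{1/2}\le C$. For $C_1$ large, the right side is smaller than $P^2J_0$, because $J_0\ge c\tau d^{-1/2}$. Step 1 completes the proof. ∎

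### 4.3. An approximation scheme

We use one fact from real algebraic computation [13]. Consider a minimization problem over a compact semialgebraic set, described with a bounded number of variables and polynomials of bounded degree. A minimizer can be located to accuracy $2^{-p}$ in time polynomial in $p$ and the coefficient length.

**Theorem 4.4.** *Fix positive rationals $\alpha,\beta,\epsilon,\eta$. There is a polynomial-time algorithm that, for every rational image $f$, returns a feasible rational field $m$ with $\mathcal N_f(m)\le(1+\eta)\min\mathcal N_f$.*

*Proof.* Write $\mathcal N_f=\sum_z(\Phi_z+\Theta_z)$, where $\Phi_z$ is the summand of $\phi$ and $\Theta_z$ is the penalty at $z$. On feasible fields,

$$
c|\nabla_zm|^2\le\Phi_z(m)\le C|\nabla_zm|^2,\qquad\Theta_z(m)\ge c|m_z-m_z^0|^2.
$$

If $m'$ arises from $m$ by substituting $m^0$ at some pixels, then no $\Theta_z$ increases, and

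$$
\Phi_z(m')\le C(\Phi_z+\Theta_z+\Theta_{z+e_1}+\Theta_{z+e_2})(m). \tag{4.3}
$$

In particular, $\mathcal N_f(m^0)\le C\min\mathcal N_f$. If $f$ is constant, return $m^0=0$. Otherwise $m^0$ is nonconstant, and $\mathcal N_f(m^0)\ge2^{-p}$ with $p$ polynomial in the input length.

Fix an integer $k$. If $N<k$, solve the problem directly. Otherwise, let $\Lambda$ be the union of the rows and columns with indices $0,k,2k,\dots<N$. Consider its $N$ translates along the diagonal. Each pixel lies in at most $4N/k$ of them.

Substitute $m^0$ into a minimizer along one translate. Only the terms $\Phi_z$ whose stencils meet the translate can increase. Averaging (4.3) shows that, for some translate, the resulting energy is at most $(1+C/k)\min\mathcal N_f$.

Fixing $m=m^0$ on a translate splits the problem into independent blocks, each with at most $2k^2$ unknowns. Solve every block to additive accuracy $\mathcal N_f(m^0)/(kN^2)$, and keep the best translate. The block objectives have Lipschitz constants of polynomial bit length, so this and the rounding to feasible rational points take polynomial time. The ratio achieved is $1+C/k$, which is at most $1+\eta$ for large $k$. ∎

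## 5. Convergence analysis of the MM updates

We first show that the hemisphere subproblem can be solved to any accuracy by the MM step itself.

**Theorem 5.1.** *For the hemisphere constraint, fix any $u$ and any $q\ge\beta$, and put $\mathcal F(n)=E(u,n,q)$. Then $\mathcal F$ is strictly convex as a function of $m$ and has a unique minimizer $n^*$. From any feasible $n^0$, repeated MM steps with $u$ and $q$ fixed satisfy*

$$
\mathcal F(n^k)-\mathcal F(n^*)\le(1-t)^k\big(\mathcal F(n^0)-\mathcal F(n^*)\big),\qquad t=\min\Big\{\frac12,\Big(\frac{\alpha\beta^2}{6\mu}\Big)^2\Big\}.
$$

*Proof.* Since $|n_z|=1$,

$$
\mathcal F(n)=\text{const}+\phi(m)-\alpha\sum_zq_z\big(\nabla_zu\cdot m_z+\beta n_{3,z}\big). \tag{5.1}
$$

Strict convexity follows from the strict concavity of $\sqrt{1-|m|^2}$.

Put $\bar n=(1-t)n^k+tn^*$. Lift it to the hemisphere by setting $\hat n_z=\bar n_z+\Delta_ze_3$ with $\Delta_z\ge0$. With $D_z=|n_z^*-n_z^k|\le2$, we have

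$$
\Delta_z(\hat n_{3,z}+\bar n_{3,z})=1-|\bar n_z|^2=t(1-t)D_z^2.
$$

Since $\Delta_z\le\hat n_{3,z}+\bar n_{3,z}\le2$ and $t\le\frac12$, it follows that $\Delta_z\le2\sqrt t$ and $t^2D_z^2\le4t\Delta_z$. Hence

$$
\tfrac12|\hat n_z-n_z^k|^2\le t^2D_z^2+\Delta_z^2\le6\sqrt t\,\Delta_z.
$$

By (2.1), (5.1) and the convexity of $\phi$,

$$
\mathcal F(n^{k+1})\le Q(\hat n\mid n^k)\le(1-t)\mathcal F(n^k)+t\mathcal F(n^*)+(6\mu\sqrt t-\alpha\beta^2)\sum_z\Delta_z.
$$

The last term is nonpositive by the choice of $t$. ∎

For the cone, the concave term of Section 3.1 exists only while $q$ is held fixed. Minimizing over $q$ restores convexity near flat images.

**Theorem 5.2.** *For the cone constraint, there are $\delta_0,C>0$ and $\varrho\in(0,1)$, depending only on $\alpha,\beta,\epsilon,\lambda,\mu$, with the following property. If $\|\nabla f\|\le\delta_0$, then $E$ has a unique global minimizer $(u^*,n^*,q^*)$, and MMAMM with the standard initialization satisfies*

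$$
E(u^k,n^k,q^k)-\min E+\|u^k-u^*\|^2\le C\varrho^k\|\nabla f\|^2.
$$

*Proof.* Put $\mathcal E(u,m)=\min_{q\ge\beta}E(u,n(m),q)$. For $0<\rho\le1/3$, consider the convex set

$$
\mathcal K_\rho=\{(u,m):|\nabla_zu|\le\beta\rho,\ |m_z|\le\rho\text{ for all }z\}.
$$

*Step 1: strong convexity.* At a pixel with $p=\nabla_zu$, the unconstrained optimal $q$ is

$$
\frac{p\cdot m+\beta(1-|m|)}{1-2|m|+2|m|^2}.
$$

This is at least $\beta$ on $\mathcal K_\rho$. With $\tilde m=m/(1-|m|)$, the minimal squared residual is therefore

$$
\mathcal W(p,m)=|p|^2+\beta^2-\frac{(p\cdot\tilde m+\beta)^2}{1+|\tilde m|^2}.
$$

As a function of $(p,\tilde m)$, this is smooth and equals $|p-\beta\tilde m|^2$ up to terms of order four. The map $m\mapsto\tilde m$ has a Lipschitz Jacobian equal to $I+O(|m|)$. Hence $\mathcal W-|p-\beta m|^2$ has a $C\rho$-Lipschitz gradient on the relevant set.

Since $\phi$ is convex and

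$$
\lambda\|u\|^2+\alpha\|\nabla u-\beta m\|^2\ge c(\|u\|^2+\|m\|^2),
$$

we can fix $\rho$ so that $\mathcal E$ is differentiable and strongly convex on $\mathcal K_\rho$, uniformly in $N$.

*Step 2: confinement.* The initial energy is $\phi(m^0)\le C\|\nabla f\|^2$. At any feasible point whose energy does not exceed this value,

$$
\|u-f\|+\|\nabla u\|+\beta\|m\|\le C\|\nabla f\|.
$$

For small $\delta_0$, this sublevel set lies over $\mathcal K_{\rho/2}$. On it $q$ is uniformly bounded, because $|n_z|^2\ge\frac12$. The set is compact and contains all iterates and all global minimizers. Step 1 and strict convexity in $q$ give uniqueness of the minimizer.

*Step 3: descent and relative error.* Put $x^k=(u^k,m^k)$ and

$$
D_k=\|n^{k+1}-n^k\|+\|q^{k+1}-q^k\|.
$$

Each $q^k$ is optimal for $x^k$. By (2.1) and the strong convexity of the $q$-subproblem,

$$
\mathcal E(x^k)-\mathcal E(x^{k+1})\ge cD_k^2. \tag{5.2}
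$$

Optimality of the $u$-step gives $\|\partial_u\mathcal E(x^{k+1})\|\le CD_k$.

Let $\Xi$ and $\Xi'$ be the Euclidean gradients at $n^{k+1}$ of $E(u^{k+1},\cdot\,,q^{k+1})$ and $Q(\cdot\mid n^k)$, respectively. Then $\|\Xi-\Xi'\|\le CD_k$.

For $v\in\mathbb R^2$, let $\dot n$ be the one-sided derivative of $n(\cdot)$ at $m_z^{k+1}$ in direction $v$. It exists also at the apex, and $|\dot n|\le\sqrt2|v|$. Optimality of the MM step gives $\Xi_z'\cdot\dot n\ge0$. The envelope theorem for the unconstrained minimization in $q$ then gives

$$
\partial_{m_z}\mathcal E(x^{k+1})\cdot v=\Xi_z\cdot\dot n\ge-\sqrt2\,|\Xi_z-\Xi_z'|\,|v|.
$$

As $v$ is arbitrary, the full gradient satisfies $\|\mathcal E'(x^{k+1})\|\le CD_k$.

Strong convexity and (5.2) now imply

$$
\mathcal E(x^{k+1})-\min\mathcal E\le CD_k^2\le C\big(\mathcal E(x^k)-\mathcal E(x^{k+1})\big).
$$

The energy gap thus decreases geometrically. By strong convexity, it also bounds $c\|u^k-u^*\|^2$. ∎

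**Remark 5.3.** For $A\ge1$ and large $N$, the images of Theorem 4.3 satisfy the hypothesis of Theorem 5.2. On these images MMAMM comes within any $\eta\in(0,\frac12)$ of the global minimum in $O(\log(1/\eta))$ iterations. Each iteration takes $O(N^2\log N)$ arithmetic operations. Yet exact alternating minimization would have to solve an NP-hard problem in its first iteration.

## 6. Conclusions

The choice of scaling function decides whether the direction update of [1] can be made exact. For the hemisphere, repeating the MM step solves the subproblem at a uniform linear rate. For the cone, the first subproblem admits every fixed relative accuracy in polynomial time, but no accuracy $N^{-\nu}$ unless P = NP. The obstruction comes from holding the magnitude fixed near the apex, and it occurs even when the full penalized problem is easy.

These are worst-case statements whose constants depend on the parameters. They do not determine the complexity of the full denoising problem at high contrast, or of the direction subproblem for $j\ge3$.

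## References

[1] H. Su, C. Wu, H. Chang, and Z. Liu, *A globally convergent algorithm for total scaled-gradient variation via cone-constrained bilinear decomposition*, arXiv:2609.00036, 2026.

[2] Z. Liu, B. Sun, X.-C. Tai, Q. Wang, and H. Chang, *A fast minimization algorithm for the Euler elastica model based on a bilinear decomposition*, arXiv:2308.13471, 2023.

[3] H. Su, *Gauss-map variation for image denoising: Geometric analysis and an Anderson-accelerated majorization–minimization method*, arXiv:2610.05801, 2026.

[4] D. Cremers and E. Strekalovskiy, *Total cyclic variation and generalizations*, J. Math. Imaging Vision, 47 (2013), pp. 258–277.

[5] L. Condat, *Tikhonov regularization of circle-valued signals*, IEEE Trans. Signal Process., 70 (2022); arXiv:2108.02602.

[6] F. Barahona, *On the computational complexity of Ising spin glass models*, J. Phys. A, 15 (1982), pp. 3241–3253.

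[7] M. Emmerich, *Riesz energy subset selection in the Euclidean plane is NP-hard: A reduction from the Ising model on planar cubic graphs*, arXiv:2608.23506, 2026.

[8] B. S. Baker, *Approximation algorithms for NP-complete problems on planar graphs*, J. ACM, 41 (1994), pp. 153–180.

[9] W. Jäger and H. Kaul, *Uniqueness and stability of harmonic maps and their Jacobi fields*, Manuscripta Math., 28 (1979), pp. 269–291.

[10] J. Bolte, S. Sabach, and M. Teboulle, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Math. Program., 146 (2014), pp. 459–494.

[11] M. R. Garey and D. S. Johnson, *The rectilinear Steiner tree problem is NP-complete*, SIAM J. Appl. Math., 32 (1977), pp. 826–834.

[12] R. Tamassia and I. G. Tollis, *Planar grid embedding in linear time*, IEEE Trans. Circuits Systems, 36 (1989), pp. 1230–1234.

[13] J. Renegar, *On the computational complexity of approximating solutions for real algebraic formulae*, SIAM J. Comput., 21 (1992), pp. 1008–1025.
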